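# Random tracking of feasible points and the second-order constraint qualification in nonlinear programming

Claude

*Autonomous unpublished manuscript*

Constraints of class $C^2$ are perturbed in their parameters and right-hand sides. A feasible point is asked to follow at random, with the conditional mean and mean square of its displacement bounded in proportion to the perturbation. Locally, this can be done with continuous sample paths if and only if Rockafellar's second-order constraint qualification holds. It can be done with jumps allowed if and only if the squared distance to the feasible set is Lipschitz continuous. Under the qualification, Rockafellar's upper bound for the directional derivative of the optimal value is exactly the marginal cost that continuous tracking can guarantee from all nearby starting points. Suppose in addition that the constraints are equations of corank one, and that the problem is inf-bounded with a unique solution satisfying the second-order sufficient condition. Then the least marginal cost from the solution itself is the arithmetic mean of that bound and the true derivative.

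*Key words:* Marginal Values, Constraint Qualifications, Second-Order Multipliers, Stochastic Viability.

## 1. Introduction

Let $f_0$ and $f=(f_1,\dots,f_m)$ be of class $C^2$ on $V\times\mathbb R^n$, where $V\subset\mathbb R^d$ is open. For $z=(u,v)\in\mathbb R^m\times V$, let $F(z)$ be the set of $x$ satisfying

$$f_i(v,x)+u_i\ \begin{cases}\le 0,& i=1,\dots,s,\\ =0,& i=s+1,\dots,m,\end{cases}\tag{1.1}$$

and let $p(z)$ be the infimum of $f_0(v,\cdot)$ over $F(z)$. We work near $\bar z=(0,\bar v)$ and a point $\bar x\in F(\bar z)$. Inactive constraints play no part there, so we assume $f(\bar v,\bar x)=0$. The problem is called *inf-bounded* if, for each $\alpha$, the sets $\{x\in F(z)\mid f_0(v,x)\le\alpha\}$ are uniformly bounded for $z$ near $\bar z$.

Write $l_0(v,x,y)=y\cdot f(v,x)$ and $l=f_0+l_0$. Denote their Hessians in $x$ at $(\bar v,\bar x)$ by $H_0(y)$ and $H(y)$. With $\Gamma=\mathbb R^s_+\times\mathbb R^{m-s}$, the first-order multiplier sets are

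$$Y^1=\{y\in\Gamma\mid\nabla_xl(\bar v,\bar x,y)=0\},\qquad Y^1_0=\{y\in\Gamma\mid\nabla_xl_0(\bar v,\bar x,y)=0\}.$$

Put $M(v,x)=\ker\nabla_xf(v,x)$ and $Z=M(\bar v,\bar x)$. Let $\mathcal M$ consist of all limits of subspaces $M(v^j,x^j)$ with $(v^j,x^j)\to(\bar v,\bar x)$. Rockafellar [14, 15] introduced the sets

$$\begin{aligned}\tilde Y^2&=\{y\in Y^1\mid H(y)\succeq0\text{ on some }M\in\mathcal M\},\\ \tilde Y^2_0&=\{y\in Y^1_0\mid H_0(y)\succeq0\text{ on some }M\in\mathcal M\}.\end{aligned}\tag{1.2}$$

He showed that, in an inf-bounded problem, the condition $\tilde Y^2_0=\{0\}$ at every optimal solution makes the optimal value Lipschitz continuous, with directional derivatives bounded above by a maximum over $\tilde Y^2$ [15, Theorems 5 and 6].

The stronger condition $Y^1_0=\{0\}$ of Mangasarian and Fromovitz has a well-known meaning: feasible points can follow the parameters at bounded speed [13, 16]. Under $\tilde Y^2_0=\{0\}$ they may have to move by the square root of the perturbation, and yet $p$ is Lipschitz continuous. We ask what property of the feasible sets this weaker condition expresses, and what the maximum over $\tilde Y^2$ measures when it exceeds the derivative of $p$. Later work on degenerate problems, for instance [2, 3, 5, 6], supplies further sufficient conditions and estimates. We have not found these two questions addressed there.

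The answer is that square-root displacements can cancel on average. Let $U$ be an open ball centered at $\bar x$, let $z(t)$, $0\le t\le T\le 1$, be a path of parameters, and let $x\in F(z(0))\cap U$. A *tracking* of the path from $x$, with constant $K$, is a bounded process $\xi_t$, adapted to some filtration $(\mathcal F_t)$, such that $\xi_0=x$ and, for each $r\le t$, almost surely

$$\xi_t\in F(z(t))\quad\text{or}\quad \xi_t\notin U,\tag{1.3}$$

$$\big|E[\xi_t-\xi_r\mid\mathcal F_r]\big|\le K(t-r),\qquad E\big[|\xi_t-\xi_r|^2\mid\mathcal F_r\big]\le K(t-r).\tag{1.4}$$

The second alternative in (1.3) serves to localize the notion. No objective appears in the definition, but (1.4) bounds the expected change of every smooth objective by a multiple of $t-r$.

The constraints are *trackable* at $\bar x$ if there are $U$, $K$ and a neighborhood $D$ of $\bar z$ such that every 1-Lipschitz path in $D$ has such a tracking from every $x\in F(z(0))\cap U$. They are *continuously trackable* if the trackings can be taken with continuous sample paths, and *deterministically trackable* if they can be taken nonrandom.

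**Theorem 1.** *The constraints (1.1) are*

(a) *deterministically trackable at $\bar x$ if and only if $Y^1_0=\{0\}$;*

(b) *continuously trackable at $\bar x$ if and only if $\tilde Y^2_0=\{0\}$;*

(c) *trackable at $\bar x$ if and only if $\Delta(a,z)=\operatorname{dist}(a,F(z))^2$ is finite and Lipschitz continuous near $(\bar x,\bar z)$.*

*If they are trackable, then $p$ is finite and Lipschitz continuous near $\bar z$ for every $C^2$ objective such that the problem is inf-bounded and $\bar x$ is its only optimal solution at $\bar z$.*

Part (a) is essentially classical and is included for comparison. The three parts correspond to motion by drift, by diffusion and by jumps. The function $\Delta$ is itself an optimal value, with $a$ as an extra parameter. Trackability is therefore exactly what is needed for Lipschitz continuity of the optimal value under all smooth parameterized objectives of the kind described.

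The tangency conditions that keep a diffusion in a set come from stochastic viability theory [4, 7]. Martingales confined to moving level sets were used to represent curvature flows by Soner and Touzi [18] and by Larsson and Ruf [12]; see also Cox and Robinson [8]. We borrow these ideas. The new point is that, where the constraints are singular, the obstructions to such motion are precisely the multipliers (1.2). Section 2 states the quantitative results, and the proofs follow in Sections 3 and 4.

## 2. Marginal costs and index conditions

Fix a direction $e=(h,k)\in\mathbb R^m\times\mathbb R^d$ and put

$$\beta(y)=y\cdot h+\nabla_vl(\bar v,\bar x,y)\cdot k.$$

The *marginal cost* of a tracking of $t\mapsto z+te$ from $x$ is

$$\limsup_{t\downarrow0}\ \big[Ef_0(v+tk,\xi_t)-f_0(v,x)\big]/t .$$

Let $\mu_K(z,x;e)$ be the infimum of the marginal costs of continuous trackings with constant $K$, over all horizons $T$ and balls $U\ni x$. Define

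$$\mu(e)=\inf_K\mu_K(\bar z,\bar x;e),\qquad \mu^\circ(e)=\inf_K\ \limsup_{\substack{(z,x)\to(\bar z,\bar x)\\ x\in F(z)}}\mu_K(z,x;e).$$

The point $(\bar z,\bar x)$ itself is allowed in the upper limit. Thus $\mu$ is the least cost from $\bar x$, while $\mu^\circ$ is the least cost that can be guaranteed from all nearby points. We shall see that, if $\bar x$ is optimal,

$$\limsup_{t\downarrow0}\ [p(\bar z+te)-p(\bar z)]/t\le\mu(e)\le\mu^\circ(e).\tag{2.1}$$

**Theorem 2.** *If $\tilde Y^2_0=\{0\}$, then for every $e$*

$$\mu^\circ(e)=\max_{y\in\tilde Y^2}\beta(y),\tag{2.2}$$

*the maximum being $-\infty$ if $\tilde Y^2$ is empty.*

Together with (2.1), this recovers the estimate [15, (3.8)] and identifies the quantity for which it is exact. In particular, when $\bar x$ is the only solution and the hypotheses of [15, Theorem 3] hold, the marginal value of the problem equals the least marginal cost of continuous tracking.

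In general the two differ, and we can compute the difference in the simplest singular case. Let

$$J=\nabla_xf(\bar v,\bar x),\qquad \kappa=m-\operatorname{rank}J.$$

When $s=0$, let $Y^2$ and $Y^2_+$ be the sets of $y\in Y^1$ for which $H(y)$ is positive semidefinite, respectively positive definite, on $Z$.

**Theorem 3.** *Suppose that $s=0$, $\kappa=1$, $\tilde Y^2_0=\{0\}$ and $Y^2\ne\emptyset$. Then for every $e$*

$$\mu(e)=\tfrac12\Big[\max_{y\in Y^2}\beta(y)+\max_{y\in\tilde Y^2}\beta(y)\Big].\tag{2.3}$$

*If also $Y^2_+\neq\emptyset$, the problem is inf-bounded, and $\bar x$ is its only optimal solution at $\bar z$, then $p'(\bar z;e)=\max_{Y^2}\beta$, so that*

$$\mu(e)=\tfrac12\big[p'(\bar z;e)+\mu^\circ(e)\big].\tag{2.4}$$

The formula for $p'$ is of a known type (cf. [3, 9]), and we include its short proof. No formula for $\mu$ is claimed in higher corank or for active inequalities.

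**Corollary.** *Under all the hypotheses of Theorem 3, one has $\mu(e)=p'(\bar z;e)$ for every $e$ if and only if $\tilde Y^2\subset\operatorname{cl}Y^2_+$.*

Indeed, $\operatorname{cl}Y^2_+=Y^2$ is a compact interval contained in $\tilde Y^2$, and both sets lie on the line $Y^1$. The inclusion in the corollary is hypothesis (2.11) of [15]. In this setting it therefore says exactly that continuity of the sample paths costs nothing to first order.

The *index* of a quadratic form is its number of negative eigenvalues. Let $\iota$ be the least index on $Z$ of $H_0(y)$ over nonzero $y\in Y^1_0$, with $\iota=\infty$ if there is no such $y$. We say that the parameters *include all linear perturbations* if $v=(v',B)$ and $f(v,x)=\hat f(v',x)+B(x-\bar x)$, where $B$ ranges over the $m\times n$ matrices near $\bar B=0$.

**Theorem 4.** *The constraints are trackable at $\bar x$ if $\iota\ge\kappa$, and continuously trackable if $\iota\ge\kappa+1$. Both conditions are also necessary if $\kappa=1$, or if the parameters include all linear perturbations.*

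The condition $\iota\ge\kappa$ is familiar from the open mapping and second-order theorems of Agrachev and Arutyunov [1, Chapter 20; 2]. Here it yields Lipschitz continuity of $p$, also in cases where $\tilde Y^2_0\ne\{0\}$.

**Example.** Let $F(u)=\{(x',x'')\in\mathbb R^{n'}\times\mathbb R^{n''}\mid |x'|^2-|x''|^2=u\}$ and $\bar x=0$. This constraint is never deterministically trackable. It is trackable exactly when $\min(n',n'')\ge1$, and continuously trackable exactly when $\min(n',n'')\ge2$.

Take $n'=n''=2$, $f_1=|x''|^2-|x'|^2$ and $f_0=c_1x_1^2+c_2x_2^2+x_3^2+x_4^2$, with $0<c_1\le c_2$. Then $Y^2=[-1,c_1]$ and $\tilde Y^2=[-1,c_2]$. In the direction of increasing $u$,

$$p'=c_1,\qquad \mu=\tfrac12(c_1+c_2),\qquad \mu^\circ=c_2 .$$

The value $\mu$ is attained by the rotationally symmetric planar martingale with $|\xi_t|^2=t$, for which see [19] and [12, Example 1.8].

## 3. Construction and analysis of trackings

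We use the following facts about $\mathcal M$. It is compact and contains $Z$. Each member has dimension at least $n-m$, and so has codimension at most $\kappa$ in $Z$. Moreover,

$$\text{for }y\in Y^1_0\text{ and }w\in\mathbb R^n,\text{ some }M\in\mathcal M\text{ is orthogonal to }H_0(y)w.\tag{3.1}$$

For (3.1), take a cluster point of $M(\bar v,\bar x+w/j)$ and note that $j\nabla_xl_0(\bar v,\bar x+w/j,y)\to H_0(y)w$. Compactness of $\mathcal M$ makes $\tilde Y^2$ closed. If $\tilde Y^2_0=\{0\}$, it is also bounded, as one sees by normalizing an unbounded sequence.

Given $e=(h,k)$, a vector $b$ and a matrix $A\succeq0$, set

$$\mathcal L\varphi=\nabla_v\varphi\cdot k+\nabla_x\varphi\cdot b+\tfrac12\operatorname{tr}(A\nabla^2_{xx}\varphi).$$

The *size* of $(b,A)$ is $\max(|b|,\operatorname{tr}A)$. The pair is *admissible* for $e$ at $(v,x)$ if, at that point,

$$\operatorname{range}A\subset M(v,x),\qquad h_i+\mathcal Lf_i\ \begin{cases}\le0,&i\le s,\\=0,&i>s.\end{cases}\tag{3.2}$$

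The standard results of stochastic calculus used below are in [10].

**Lemma 1.** *For each large $j$, let $\xi^j$ be a Markov chain on the grid of mesh $\delta=2^{-j}T$, starting at $x$, with values in a fixed set of diameter $R$. Suppose each single step satisfies (1.4). Then a subsequence converges, in finite-dimensional distributions at dyadic times, to a process satisfying (1.4) with constant $K(1+2R)$. If the steps are uniformly $O(\sqrt\delta)$, the limit can be taken continuous.*

**Proof.** One step increases $|\xi^j_t-\xi^j_r|^2$ by at most $(K+2RK)\delta$ in conditional mean. Hence (1.4) holds on the grid with the stated constant. Compactness gives the subsequence.

The inequalities (1.4) can be tested against nonnegative continuous functions of finitely many earlier values, so they pass to the limit. They imply uniform continuity in $L^2$, by which the process and the inequalities extend to all times.

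For steps of order $\sqrt\delta$, Burkholder's inequality gives $E|\xi_t-\xi_r|^4\le C(t-r)^2$, and Kolmogorov's criterion applies. □

If the chains are stopped on leaving $U$, the limit satisfies (1.3) provided that $E\chi(t,\xi^j_t)\to0$ at dyadic times. Here $\chi(t,x)$ is the product of $\operatorname{dist}(x,\mathbb R^n\setminus U)$ and the total violation of (1.1) for $z(t)$. This holds because $\chi$ is continuous, and so $E\chi(t,\xi_t)=0$ for all $t$.

**Lemma 2.** *Let $z(\cdot)$ be a Lipschitz path and $x\in F(z(0))\cap U$. For each $t$, each $x'\in U$ and each difference quotient $e$ of the path, suppose a pair of size at most $K$ has been selected that is admissible for $e$ at $(v(t),x')$. Then there is a continuous tracking $\xi$ from $x$ whose constant depends only on $K$ and $U$. It is nonrandom if all the selected $A$ vanish.*

*Moreover, whenever $\varphi\in C^2$ and the selected pairs satisfy $\mathcal L\varphi\le c$ for $(t,x')$ near $(0,x)$,*

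$$\limsup_{t\downarrow0}\ [E\varphi(v(t),\xi_t)-\varphi(v(0),x)]/t\le c.\tag{3.3}$$

**Proof.** While the chain is in $U$, take the step $\delta b+\sqrt\delta A^{1/2}\omega$. Here $\omega$ is uniform on $\{-1,1\}^n$, independently at each step, and $(b,A)$ is the pair selected for $e=[z(t+\delta)-z(t)]/\delta$. Stop the chain outside $U$. Lemma 1 gives a continuous limit.

For a step from $U$, Taylor's formula gives the increment of $\varphi$ as

$$\delta\,\mathcal L\varphi+\sqrt\delta\,\nabla_x\varphi\cdot A^{1/2}\omega+\delta\zeta+o(\delta),\tag{3.4}$$

where $\zeta$ is bounded with conditional mean zero and the remainder is uniform. For $\varphi=f_i$, the second term vanishes by (3.2). The terms $\delta\zeta$ sum to a martingale of $L^2$ norm $O(\sqrt\delta)$. By (3.2) again, the violation of the constraints on the event $\xi^j_t\in U$ therefore tends to zero in mean. This proves (1.3).

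For general $\varphi$, the chain lies outside a fixed neighborhood of $x$ at time $t$ with probability $O(t)$, by (1.4). Every step changes $\varphi$ by $O(\delta)$ in conditional mean. Summing (3.4) and passing to the limit bounds the numerator in (3.3) by $ct+O(t^2)$. □

**Lemma 3.** *Let $\xi$ be a continuous tracking of $z+te$ from $x$, with constant $K$.*

(i) *One has $\xi_t=x+\int_0^tb_r\,dr+N_t$, where $N$ is a continuous martingale, $\langle N\rangle_t=\int_0^tA_r\,dr$, $|b_r|\le\sqrt nK$ and $\operatorname{tr}A_r\le K$. In particular, $E|\xi_t-x|^4=O(t^2)$ and $\Pr(\xi_t\notin U)=O(t^2)$.*

(ii) *If $f(v,x)+u=0$, there is a pair of size at most $K$, admissible for $e$ at $(v,x)$, for which $\mathcal Lf_0$ is at most the marginal cost of $\xi$. If $\xi$ is nonrandom, then $A=0$.*

**Proof.** (i) By continuity, (1.4) persists for the usual augmentation of the filtration. Each coordinate of $\xi$ becomes a submartingale on adding $Kt$, and a supermartingale on subtracting $Kt$. By uniqueness in the Doob–Meyer decomposition, it is a continuous martingale plus a $K$-Lipschitz process.

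Apply Fatou's lemma to sums of squared increments of $\xi$. By (1.4), this shows that $Kt-\operatorname{tr}\langle N\rangle_t$ is a submartingale. Being continuous and of finite variation, it is nondecreasing. This gives $A_r$ and its bound. The Burkholder–Davis–Gundy inequality gives the fourth moment.

(ii) Along some sequence $t\downarrow0$,

$$E(\xi_t-x)/t\to b,\qquad E(\xi_t-x)(\xi_t-x)^{T}/t\to A,$$

and the pair has size at most $K$. A nonrandom $\xi$ is Lipschitz, so then $A=0$. By Taylor's formula and the fourth moment bound, the quotient in (3.3) tends to $\mathcal L\varphi$ along this sequence for every $\varphi\in C^2$.

Let $g_i=f_i(v+tk,\xi_t)+u_i+th_i$. By (1.3) and (i), $E\max(g_i,0)=O(t^2)$, and $E|g_i|=O(t^2)$ for $i>s$. This gives the second condition in (3.2). Since $Eg_i=O(t)$, it also gives $E|g_i|=O(t)$ for every $i$. As $Eg_i^4=O(t^2)$, Hölder's inequality yields

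$$Eg_i^2\le(E|g_i|)^{2/3}(Eg_i^4)^{1/3}=O(t^{4/3}).$$

But $Eg_i^2/t\to\nabla_xf_i\cdot A\nabla_xf_i$. Hence $A\nabla_xf_i=0$, which is the first condition in (3.2). □

Inequality (2.1) follows from (i), because

$$p(\bar z+te)\le E[f_0(\bar v+tk,\xi_t)\mid\xi_t\in U]=Ef_0(\bar v+tk,\xi_t)+O(t^2).$$

**Lemma 4.** *Suppose $\tilde Y^2_0=\{0\}$.*

(i) *There are $K$ and a neighborhood of $(\bar v,\bar x)$ at each point of which every $e$ with $|e|\le1$ has an admissible pair of size at most $K$. If $Y^1_0=\{0\}$, one can take $A=0$.*

(ii) *For fixed $e$ and $c>\max_{\tilde Y^2}\beta$, there are $K$ and a neighborhood at each point of which $e$ has an admissible pair of size at most $K$ with $\mathcal Lf_0\le c$.*

**Proof.** If (ii) fails, there are points $(v^j,x^j)\to(\bar v,\bar x)$ at which no pair of size at most $j$ will do. Let $(b,A)$ range over the pairs of size at most $j$ with $\operatorname{range}A\subset M(v^j,x^j)$. The vectors $(\mathcal Lf_0-c,\ h+\mathcal Lf)$ then fill a compact convex set disjoint from $\mathbb R_-^{1+s}\times\{0\}$.

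Separate the two sets strictly by a unit vector $(y_0^j,y^j)\in\mathbb R_+\times\Gamma$, and put $\Lambda^j=y^j_0f_0+y^j\cdot f$. Minimizing over the pairs, we obtain at $(v^j,x^j)$

$$y^j\cdot h+\nabla_v\Lambda^j\cdot k-y^j_0c\ >\ j|\nabla_x\Lambda^j|+\frac j2\max_{\substack{w\in M(v^j,x^j)\\|w|\le1}}\big(-w\cdot\nabla^2_{xx}\Lambda^jw\big).\tag{3.5}$$

The left side is bounded, and both terms on the right are nonnegative. Pass to limits $(y_0,y)$ and $M\in\mathcal M$. The function $y_0f_0+y\cdot f$ is stationary in $x$ at $(\bar v,\bar x)$, and its Hessian is positive semidefinite on $M$. Since $\tilde Y^2_0=\{0\}$, we have $y_0>0$. Then $y/y_0\in\tilde Y^2$, and (3.5) gives $\beta(y/y_0)\ge c$, a contradiction.

For (i), omit the objective and let $e$ vary with $j$ in the unit ball. The same argument produces a unit vector in $\tilde Y^2_0$. If only $A=0$ is allowed, it produces one in $Y^1_0$. □

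**Proof of Theorem 1(a), (b) and Theorem 2.** Sufficiency in (a) and (b) follows from Lemmas 4(i) and 2. The inequality $\le$ in (2.2) follows from Lemmas 4(ii) and 2.

For the converses, take $M=\lim M(v^j,x^j)\in\mathcal M$ and put $z^j=(-f(v^j,x^j),v^j)$. Suppose that each path $z^j+te$ has a continuous tracking from $x^j$, with a common constant. The pairs of Lemma 3(ii) then cluster at a pair $(b,A)$ that is admissible at $(\bar v,\bar x)$ and has $\operatorname{range}A\subset M$.

Let $0\ne y\in\tilde Y^2_0$, with $H_0(y)\succeq0$ on $M$, and choose $e=(y/|y|,0)$. Then (3.2) gives

$$0\ge y\cdot(h+\mathcal Lf)=|y|+\tfrac12\operatorname{tr}(AH_0(y))>0.$$

This contradiction proves necessity in (b). In case (a) we have $A=0$, and the contradiction arises for any nonzero $y\in Y^1_0$.

Finally, let $y\in\tilde Y^2$, with $H(y)\succeq0$ on $M$, and let $c>\mu^\circ(e)$. For large $j$ the trackings can be chosen with marginal costs below $c$. Hence

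$$c\ge\mathcal Lf_0\ge\mathcal Lf_0+y\cdot(h+\mathcal Lf)=\beta(y)+\tfrac12\operatorname{tr}(AH(y))\ge\beta(y).$$

This proves (2.2). □

**Lemma 5.** *Suppose the constraints are trackable at $\bar x$, and let $\varphi\in C^2$. There is an $L$ with the following property. For $z,z'$ near $\bar z$ and $x\in F(z)$ near $\bar x$, some $x'\in F(z')$ has $\varphi(v',x')\le\varphi(v,x)+L|z'-z|$.*

**Proof.** Choose $C$, uniformly for $(v',x)$ near $(\bar v,\bar x)$, so that

$$\psi(x')=\nabla_x\varphi(v',x)\cdot(x'-x)+C|x'-x|^2$$

majorizes $\varphi(v',x')-\varphi(v',x)$ on $U$ and is at least $1$ outside $U$. Track the segment from $z$ to $z'$ in time $\delta=|z'-z|$. By (1.4), $E\psi(\xi_\delta)\le L_1\delta<1$ for a constant $L_1$ and small $\delta$. With positive probability, therefore, $\psi(\xi_\delta)\le L_1\delta$. On this event $\xi_\delta$ lies in $U$, hence almost surely in $F(z')$. It remains only to use the Lipschitz continuity of $\varphi$ in $v$. □

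**Proof of the rest of Theorem 1.** Assume trackability, and let $f_0$ be as in the last assertion. Lemma 5 with $x=\bar x$ gives $p(z')\le p(\bar z)+L|z'-\bar z|$. By inf-boundedness and uniqueness, optimal solutions exist for $z$ near $\bar z$ and tend to $\bar x$ as $z\to\bar z$. Applying Lemma 5 to them shows that $p$ is Lipschitz continuous. The choice $f_0=|x-a|^2$, with $a$ adjoined to $v$, gives the same for $\Delta$.

Conversely, suppose $\Delta$ is $L$-Lipschitz for $|a-\bar x|\le2\rho$ and $z\in D$. Let $U$ have radius $\rho$. Take $x\in F(z)\cap U$ and $z,z'\in D$ with $|z'-z|\le\delta\le1$. For $|c|\le\rho$ we have $\Delta(x-c,z')\le|c|^2+L\delta$. Thus some $x'\in F(z')$ satisfies

$$|x'-x|^2+2c\cdot(x'-x)\le L\delta .$$

These points lie in a ball about $x$ whose radius depends only on $\rho$ and $L$. Apply the minimax theorem to $c$ and to the convex hull of the vectors $(x'-x,|x'-x|^2)$, with $x'$ in the intersection of that ball with $F(z')$. It yields a finitely supported probability on this intersection for which

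$$E|x'-x|^2+2\rho\,|E(x'-x)|\le L\delta.$$

Use these probabilities as transitions along the given path, stopping outside $U$. Lemma 1 produces a tracking. □

**Proof of Theorem 4.** If $\iota>\kappa$, no $H_0(y)$ with $0\ne y\in Y^1_0$ is positive semidefinite on a subspace of codimension at most $\kappa$ in $Z$. So $\tilde Y^2_0=\{0\}$, and Theorem 1(b) applies.

Now let $\iota\ge\kappa$, and suppose the lower semicontinuous function $\Delta$ is not Lipschitz near $(\bar x,\bar z)$. By the subgradient criterion for Lipschitz continuity [17, 9.13 and 8.47], it has proximal subgradients $(\alpha^j,y^j,\zeta^j)$, with norms tending to infinity, at points $(a^j,u^j,v^j)\to(\bar x,0,\bar v)$ where $\Delta\to0$. Monotonicity of $\Delta$ in $u_1,\dots,u_s$ gives $y^j\in\Gamma$. Let $x^j\to\bar x$ be corresponding nearest points.

Any $x$ is feasible for $v$ and $u=u^j-f(v,x)+f(v^j,x^j)$. The proximal inequality therefore shows that, for some $r_j$, the function

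$$|x-a|^2+l_0(v,x,y^j)-\alpha^j\cdot a-\zeta^j\cdot v+r_j\big(|a-a^j|^2+|v-v^j|^2+|f(v,x)-f(v^j,x^j)|^2\big)$$

has a local minimum at $(a^j,v^j,x^j)$. Stationarity in $a$ and $v$ forces $|y^j|\to\infty$. Also, at $(v^j,x^j,y^j)$,

$$2(x^j-a^j)+\nabla_xl_0=0,\qquad 2I+\nabla_{xx}^2l_0\succeq0\ \text{ on }M(v^j,x^j).\tag{3.6}$$

We may assume $y^j/|y^j|\to y\in Y^1_0$ and $M(v^j,x^j)\to M$. Then $H_0(y)\succeq0$ on $M$.

Choose a $\kappa$-dimensional subspace $Z_-\subset Z$ on which $H_0(y)$ is negative definite, and put $W=Z_-+Z^\perp$. Then $\dim W=m$ and $W\cap M=\{0\}$. On $W$ define

$$g(w)=f(\bar v,\bar x+w),\qquad g_j(w)=f(v^j,x^j+w)-f(v^j,x^j).$$

Since $W\cap\ker J=Z_-$, Finsler's lemma gives $r,c>0$ with $y\cdot g(w)-r|g(w)|^2\le-c|w|^2$ on a small ball in $W$. On this ball $g$ vanishes only at $0$ and omits $\varepsilon y$ for small $\varepsilon>0$. Its degree at the value $0$ is therefore zero, and the same holds for $g_j$ when $j$ is large.

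For large $j$, the origin is a nondegenerate zero of $g_j$, because $W\cap M(v^j,x^j)=\{0\}$. So there is another zero $w^j\ne0$. Necessarily $w^j\to0$, and the directions $w^j/|w^j|$ cluster in $Z_-$. Since $x^j+w^j\in F(z^j)$, the first relation in (3.6) gives

$$\begin{aligned}0&\le|x^j+w^j-a^j|^2-|x^j-a^j|^2+y^j\cdot g_j(w^j)\\&=|w^j|^2+|y^j|\big(\tfrac12w^j\cdot H_0(y)w^j+o(|w^j|^2)\big).\end{aligned}$$

The last expression is eventually negative. This contradiction proves trackability, by Theorem 1(c).

For necessity, let $0\ne y\in Y^1_0$. We make two observations, valid in any corank.

First, if $H_0(y)$ has index at most one on $Z$, then $y\in\tilde Y^2_0$, so continuous trackability fails. For index zero take $M=Z$. For index one apply (3.1) to a vector $w\in Z$ with $w\cdot H_0(y)w<0$.

Second, if the index is zero, trackability fails. Otherwise apply Lemma 5 to $\varphi=|x-\bar x|^2-\sum_{i\le s}f_i$ and $z'=(ty,\bar v)$. It gives $x_t\in F(z')$ with $|x_t-\bar x|^2+|f(\bar v,x_t)|=O(t)$. A cluster point $w$ of $(x_t-\bar x)/\sqrt t$ lies in $Z$. The inequality $l_0(\bar v,x_t,y)\le-t|y|^2$ then gives $w\cdot H_0(y)w<0$, which is impossible.

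This settles the case $\kappa=1$. Suppose finally that all linear perturbations are present, and that $H_0(y)$ has index at most $\kappa$, respectively at most $\kappa-1$. Choose $Z'\subset Z$ of codimension at most $\kappa-1$ on which the index is at most one, respectively zero. Let $B$ vanish on $Z'+Z^\perp$ and map the orthogonal complement of $Z'$ in $Z$ injectively into $y^\perp\cap\ker J^T$. Then

$$\ker(J+\varepsilon B)=Z',\qquad (J+\varepsilon B)^Ty=0\qquad(\varepsilon>0).$$

The two observations apply at the parameter $\varepsilon B$. Both kinds of trackability at $\bar x$ persist under such small changes of the parameter, so the corresponding kind fails at $\bar z$. □

## 4. The averaging estimate

Assume throughout this section the first set of hypotheses of Theorem 3, and take $\bar x=0$. Let $\eta$ span $Y^1_0$, and let $\bar y$ maximize $\beta$ on the compact set $Y^2\subset\tilde Y^2$. Then

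$$Y^1=\bar y+\mathbb R\eta,\qquad \beta(\bar y+\lambda\eta)=\beta(\bar y)+\lambda\theta,\qquad \theta=\eta\cdot h+\nabla_vl_0(\bar v,0,\eta)\cdot k.$$

After rescaling $\eta$, we have $\theta=0$ or $\theta=1$. Put $Q=\frac12H(\bar y)$ and $G=-\frac12H_0(\eta)$. For a symmetric matrix $R$, write $R[w]=w\cdot Rw$.

For a continuous tracking of $\bar z+te$ from $0$, Lemma 3(i) gives $E|f(\bar v+tk,\xi_t)+th|=O(t^2)$. Expanding $l(\cdot,\cdot,\bar y)$, we get

$$Ef_0(\bar v+tk,\xi_t)-f_0(\bar v,0)=t\beta(\bar y)+EQ[\xi_t]+o(t).\tag{4.1}$$

Let $S$ be the set of pairs $(w,A)$ with $w\in Z$, $A\succeq0$, $\operatorname{range}A\subset Z$ and

$$G[w]=\theta,\qquad \operatorname{tr}(GA)=\theta,\qquad AGw=0.\tag{4.2}$$

The factor $\frac12$ in Theorem 3 comes from the next lemma.

**Lemma 6.** *Let $\xi$ be a continuous tracking of $\bar z+te$ from $0$, with constant $K$, and let $R$ be symmetric. If $R[w]+\operatorname{tr}(RA)\ge c$ for all $(w,A)\in S$ with $\operatorname{tr}A\le K$, then*

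$$\liminf_{t\downarrow0}ER[\xi_t]/t\ge c/2.$$

**Proof.** Let $\tau>0$ be the exit time from $U$. Almost surely, $f(\bar v+tk,\xi_t)+th=0$ for all $t<\tau$. By Itô's formula and uniqueness of the semimartingale decomposition, the pair $(b_t,A_t)$ of Lemma 3(i) is admissible at $(\bar v+tk,\xi_t)$ almost everywhere on $\{t<\tau\}$.

Consider any sequence $t\downarrow0$ with points $\sqrt t\,w_t\in F(\bar z+te)$, $w_t\to w$, and bounded admissible pairs at these points with $A_t\to A$. We claim that $(w,A)\in S$. Feasibility gives $w\in Z$ and, after multiplication by $\eta$, $G[w]=\theta$. Admissibility gives $\operatorname{range}A\subset Z$ and, since $\nabla_xl_0(\cdot,\cdot,\eta)\to0$, also $\operatorname{tr}(GA)=\theta$. Finally,

$$0=A_t\nabla_xl_0(\bar v+tk,\sqrt t\,w_t,\eta)/\sqrt t\to-2AGw .$$

Now put $w_t=\xi_t/\sqrt t$. By the claim and compactness, for any $\rho,\varepsilon>0$ and almost every sufficiently small $t$,

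$$R[w_t]+\operatorname{tr}(RA_t)\ge c-\varepsilon\quad\text{almost surely on }\{t<\tau,\ |w_t|\le\rho\}.$$

Since $E|w_t|^4$ is bounded and $\Pr(\tau\le t)\to0$, it follows that $E\big(R[w_t]+\operatorname{tr}(RA_t)\big)\ge c-o(1)$.

The function $\gamma(t)=ER[\xi_t]$ is absolutely continuous, with $\gamma'(t)=E\operatorname{tr}(RA_t)+O(\sqrt t)$. Hence, almost everywhere,

$$(t\gamma)'=t\big(\gamma/t+\gamma'\big)\ge t\,(c-o(1)).$$

Integration proves the lemma. □

**Proof of Theorem 3.** If $\theta=0$, then $\beta$ is constant on $Y^1$. Since $Q\succeq0$ on $Z$, Lemma 6 and (4.1) give $\mu(e)\ge\beta(\bar y)$. Theorem 2 gives the reverse inequality.

Suppose now that $\theta=1$, and let

$$\lambda^*=\max\{\lambda\mid\bar y+\lambda\eta\in\tilde Y^2\}\ge0.$$

We must show that $\mu(e)=\beta(\bar y)+\lambda^*/2$. Call a plane $P\subset Z$ *positive* if $G$ is positive definite on it. For such a plane, let $\sigma(P)=Q[w]+Q[w']$, where $w,w'$ is any $G$-orthonormal basis of $P$. We first prove that

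$$\inf_P\sigma(P)=\lambda^*.\tag{4.3}$$

This is a form of Ky Fan's trace principle for indefinite pencils; cf. [11].

The form $Q-\lambda^*G$ is positive semidefinite on a member of $\mathcal M$, so its index on $Z$ is at most one. On a positive plane, the larger eigenvalue of $Q$ relative to $G$ is therefore at least $\lambda^*$. The smaller one is nonnegative. Hence $\sigma(P)\ge\lambda^*$.

For the reverse inequality, diagonalize $G$ on $Z$ relative to the positive definite form $Q+\varepsilon I$, with eigenvalues $g_1\ge g_2\ge\cdots$ and eigenvectors $w_1,w_2,\dots$. By the choice of $\bar y$, no form $Q-\lambda G$ with $\lambda>0$ is positive semidefinite on $Z$. Therefore $g_1>0$, and $g_1\to\infty$ as $\varepsilon\downarrow0$.

By (3.1), some $M_\varepsilon\in\mathcal M$ lies in the span of $w_2,w_3,\dots$. Consequently $g_2$ exists and is positive, since otherwise $\eta\in\tilde Y^2_0$. Moreover,

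$$Q+\varepsilon I-g_2^{-1}G\succeq0\quad\text{on }M_\varepsilon .$$

As $\varepsilon\downarrow0$, the minimax principle shows that $g_2^{-1}$ decreases to a limit $\lambda$. Compactness of $\mathcal M$ gives $\bar y+\lambda\eta\in\tilde Y^2$, so $\lambda\le\lambda^*$. The plane spanned by $w_1,w_2$ is positive and has $\sigma\le g_1^{-1}+g_2^{-1}\to\lambda$. This proves (4.3).

*Lower estimate.* We claim that $Q[w]+\operatorname{tr}(QA)\ge\lambda^*$ on $S$. This is clear if $Q[w]\ge\lambda^*$. Otherwise every $w'\in Z$ with $w'\cdot Gw=0$ satisfies

$$Q[w']\ge(\lambda^*-Q[w])\,G[w'].$$

Indeed, this is trivial when $G[w']\le0$, and it follows from (4.3) when $G[w']>0$. By (4.2), $A$ is a sum of matrices $w'w'^T$ formed from such vectors. Summation proves the claim. Lemma 6 and (4.1) now give $\mu(e)\ge\beta(\bar y)+\lambda^*/2$.

*Upper estimate.* Fix a positive plane $P$. Let $\pi$ be the orthogonal projection of $\mathbb R^m$ onto $\eta^\perp=\operatorname{range}J$. Near $(\bar v,0)$ the matrix $\pi\nabla_xf(v,x)$ has constant rank, so its kernel varies continuously. Project $P$ orthogonally onto that kernel. In the resulting plane choose $w$ with

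$$\nabla_xl_0(v,x,\eta)\cdot w=0,\qquad G[w]=1.$$

Then $w\in M(v,x)$.

With $A=\alpha ww^T$, the equation $h+\mathcal Lf=0$ is a square linear system in $(\alpha,b)\in\mathbb R\times Z^\perp$. At $(\bar v,0)$, for every $w\in P$ with $G[w]=1$, the system is nonsingular and has $\alpha=1$. This is because its scalar product with $\eta$ reads $1-\alpha=0$, and $J$ maps $Z^\perp$ bijectively onto $\eta^\perp$. By compactness, the solutions at nearby points are bounded and have $\alpha>0$. They are thus admissible pairs.

Let $\xi$ be the tracking from $0$ that Lemma 2 constructs from these pairs, and let $K$ be its constant. Let $\Pi$ be the orthogonal projection onto $P^\perp$. The selected pairs satisfy $\mathcal L|\Pi x|^2\to0$ as $(v,x)\to(\bar v,0)$. So (3.3) gives

$$E|\Pi\xi_t|^2=o(t).\tag{4.4}$$

Given $\varepsilon>0$, we claim that for large $\rho$ the matrix $R=\rho\Pi-Q$ satisfies the hypothesis of Lemma 6 with $c=-\sigma(P)-\varepsilon$. If not, there are $\rho\to\infty$ and $(w,A)\in S$ with $\operatorname{tr}A\le K$ and

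$$\rho\big(|\Pi w|^2+\operatorname{tr}(\Pi A)\big)<Q[w]+\operatorname{tr}(QA)-\sigma(P)-\varepsilon.\tag{4.5}$$

Since $G$ is positive definite on $P$ and $G[w]=1$, we have $|w|^2\le C(1+|\Pi w|^2)$. By (4.5), the vectors $w$ stay bounded. A cluster point $(w,A)\in S$ has $w\in P$ and $\operatorname{range}A\subset P$. By (4.2), $A=w'w'^T$, where $w,w'$ is a $G$-orthonormal basis of $P$. The right side of (4.5) thus tends to $-\varepsilon$ along a subsequence, which is impossible.

Lemma 6 and (4.4) therefore give $\limsup EQ[\xi_t]/t\le\sigma(P)/2$. With (4.1) and (4.3), this proves (2.3).

*The derivative of $p$.* Assume the additional hypotheses. By the proof of Theorem 1, optimal solutions $x_t$ for $\bar z+te$ tend to $0$. For $y\in Y^2_+$, Finsler's lemma gives an $r$ with

$$l(\bar v,x,y)+r|f(\bar v,x)|^2\ge p(\bar z)\quad\text{near }0.$$

Since $f(\bar v,x_t)=O(t)$, we obtain, as in [15, Theorem 7],

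$$p(\bar z+te)=l(\bar v+tk,x_t,y)+t\,y\cdot h\ge p(\bar z)+t\beta(y)+o(t).$$

As $Y^2=\operatorname{cl}Y^2_+$, the lower derivative of $p$ is at least $\beta(\bar y)$.

If $\theta=0$, the matching upper bound is (2.1). If $\theta=1$, the fact that $g_1\to\infty$ provides $w\in Z$ with $G[w]=1$ and $Q[w]$ arbitrarily small. For $\rho$ near $1$, the implicit function theorem solves

$$\pi\big(f(\bar v+tk,x)+th\big)=0$$

by $x=\rho\sqrt t\,w+\psi$, where $\psi\in Z^\perp$ is $O(t)$ and continuous in $\rho$. The remaining equation is $t(1-\rho^2)+o(t)=0$, with a remainder uniform in $\rho$. By the intermediate value theorem it has solutions $\rho\to1$. At the resulting feasible points the objective equals

$$p(\bar z)+t\big(\beta(\bar y)+Q[w]\big)+o(t).$$

Hence $p'(\bar z;e)=\beta(\bar y)$, and (2.4) follows from (2.2) and (2.3). □
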